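# Submodularity of the Rigidity Log Pseudodeterminant Via Completing the Square

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider adding edges to an infinitesimally rigid planar network to improve the spectrum of its rigidity Gramian. The main theorem of Shames and Summers states that two metrics are monotone and submodular in this setting: the log product of the non-zero eigenvalues, and the negative trace of the pseudoinverse. We prove the first statement in full by completing the square once, with no derivatives, matrix inverses or rank-one update formulas. The second statement is false, as a published correction records. Our identity shows that the second metric is still monotone, and that it has diminishing returns up to an eigenvalue ratio. A five-node example, checked by hand, shows that no universal constant can replace this ratio.

**Index Terms**—Network problems, rigidity, submodularity, optimization

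## 1 Introduction

A team of robots or sensors that relies on distance measurements must decide which distances to measure. The choice determines the rigidity Gramian $X_E$ of the edge set $E$, whose spectrum governs localization error and local convergence in formation control. Shames and Summers [1] proposed to build a minimally rigid network greedily and then to add further edges greedily. Their main result [1, Theorem 5] concerns the second stage. It asserts that, on the edge sets containing a given minimally rigid set, the functions

$$f_1(E)=-\operatorname{trace}X_E^\dagger,\qquad f_2(E)=\log\prod_{\lambda_i(X_E)\ne0}\lambda_i(X_E)$$

are monotone increasing and submodular.

That theorem cannot be proved as printed, because $f_1$ is not submodular. Its authors published a correction with a counterexample [2]. The faulty step treats matrix squaring as order preserving, an error that Olshevsky [3] identified in a parallel argument for controllability Gramians.

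The statement about $f_2$ is true, and several proofs are available. The one in [1] makes the Gramians invertible by an auxiliary lemma, differentiates along a segment of matrices, and uses the fact that inversion reverses the semidefinite order. Submodularity of log determinants also appears in [4], [5]. The shortest proofs known to us start from the matrix determinant lemma and then invoke a second result: the order reversal under inversion [6], Rayleigh's monotonicity law for Laplacians [7], or the Sherman–Morrison formula [8]. For principal minors of a fixed matrix, one can instead identify the marginal gain with a Schur complement, as in [9].

In this paper we replace both steps of those proofs by one observation. Complete the square in the quadratic form of $X_E$, leaving the strain of the new edge as the last variable. Adding the edge raises the last coefficient by one and changes nothing else. That coefficient is the minimum of a sum of squares, so it can only grow with $E$. This is the whole proof.

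The ingredients are classical. Completing the square is Lagrange's reduction, the resulting gain formula is a variational form of the determinant lemma, and the minimum is the analogue of Dirichlet's principle for effective conductance. Our contribution is the shorter derivation, which assumes none of the update formulas or matrix inequalities above.

The same identity shows that $f_1$ is monotone on rigid sets and gives it a weaker greedy guarantee, depending on an eigenvalue ratio. Bounds of this type are due to Chamon and Ribeiro [10]; see also [11]. For completeness we also prove the two modularity results, [1, Theorems 4 and 6].

Section 2 fixes notation. Section 3 treats edge selection and contains the main proof (Theorem 3). Section 4 treats anchor selection, Section 5 gives the five-node example, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Rigid Graph Theory

Let $n\ge2$ nodes have distinct positions $p_i\in\mathbb R^2$, and let $E_c$ be the set of all pairs of nodes. A *motion* $v\in\mathbb R^{2n}$ assigns a vector $v_i\in\mathbb R^2$ to each node. The *strain* of the edge $e=\{i,j\}$ is the non-zero linear form

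$$\sigma_e(v)=(p_i-p_j)^\top(v_i-v_j).$$

The forms $\sigma_e$, $e\in E$, are the rows of the rigidity matrix $R_E$. The Gramian $X_E=R_E^\top R_E$ is the matrix of the quadratic form

$$Q_E=\sum_{e\in E}\sigma_e^2 .$$

All strains vanish on the three-dimensional space of translations and infinitesimal rotations, called *trivial motions*. Let $W$ be its orthogonal complement, of dimension $r=2n-3$. We call $E$ *rigid* if $R_E$ has rank $r$, or equivalently if $Q_E$ is positive definite on $W$. It is *minimally rigid* if also $|E|=r$. Supersets of rigid sets are rigid.

**Assumption 1.** *The set $E_c$ is rigid.*

This holds for the generic positions assumed in [1], and our notion of rigidity then agrees with the one used there.

Let $Y_E$ be the matrix of $Q_E$ in a fixed orthonormal basis of $W$. For rigid $E$, its eigenvalues are the non-zero eigenvalues of $X_E$, so

$$f_1(E)=-\operatorname{trace}Y_E^{-1},\qquad f_2(E)=\log\det Y_E .$$

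### 2.2 Submodularity and the Greedy Algorithm

Write $E+e$ for $E\cup\{e\}$, and $\Delta_ef(E)=f(E+e)-f(E)$ for the gain of an edge $e\notin E$.

**Definition 1.** *Let $B\subseteq E_c$ and $0<\gamma\le1$. A function $f$ on the supersets of $B$ is monotone increasing if all its gains are non-negative. It is $\gamma$-submodular if*

$$\Delta_ef(E)\ge\gamma\,\Delta_ef(F)\qquad\text{whenever } B\subseteq E\subseteq F,\ e\notin F,$$

*and submodular if this holds with $\gamma=1$.*

Submodularity is equivalent to the inequality $f(E)+f(F)\ge f(E\cup F)+f(E\cap F)$. To derive the latter, add the elements of $E\setminus F$ one at a time to both $E\cap F$ and $F$.

The next result is standard; see [12] for $\gamma=1$ and [10] for general $\gamma$.

**Theorem 1.** *Let $f$ be monotone increasing and $\gamma$-submodular on the supersets of $B$, and let $|B|\le\kappa\le|E_c|$. Form $G$ from $B$ by repeatedly adding an edge of largest gain until there are $\kappa$ edges. Then, for every $O\supseteq B$ with $|O|\le\kappa$,*

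$$f(G)-f(B)\ge\bigl(1-\exp(-\gamma)\bigr)\bigl(f(O)-f(B)\bigr).\tag{1}$$

*Proof.* We may assume $k=\kappa-|B|\ge1$. Let $G_i$ be the set after $i$ steps, and put $\delta_i=f(O)-f(G_i)$. Adding the at most $k$ edges of $O\setminus G_i$ to $G_i$ gains at least $\delta_i$ in total. Each of them gains at most $\gamma^{-1}$ times the greedy gain $\delta_i-\delta_{i+1}$. Hence $\delta_{i+1}\le(1-\gamma/k)\delta_i$, and so $\delta_k\le\exp(-\gamma)\delta_0$. □

If $f(B)\ge0$, then (1) implies $f(G)\ge(1-\exp(-\gamma))f(O)$, the form quoted in [1] for $\gamma=1$. In general the normalization in (1) is needed. When the optimal value is negative, as it always is for $f_1$, the unnormalized inequality would place the greedy value above the optimum.

## 3 Rigid Network Construction

### 3.1 Problem Statement

**Problem 1.** *Given $r\le\kappa\le|E_c|$ and a metric $f$, maximize $f(E)$ over rigid sets $E$ with $|E|\le\kappa$.*

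The method of [1] has two stages. The first repeatedly adds an edge of largest gain among those that raise the rank, and ends with a minimally rigid set $B$. The second extends $B$ to $\kappa$ edges as in Theorem 1. The two stages may use different metrics.

### 3.2 The First Stage and the Trace

The following result contains [1, Theorem 4], which is the case $\kappa=r$. The optimality argument is the usual one for matroids [13].

**Theorem 2.** *The function $f_0(E)=\operatorname{trace}X_E$ is modular and monotone increasing. Used in both stages, it yields an optimal solution of Problem 1.*

*Proof.* Summing the squared entries of $R_E$ by rows gives $f_0(E)=\sum_{e\in E}w_e$, where $w_{\{i,j\}}=2\|p_i-p_j\|^2>0$. This proves the first claim.

For $t\ge0$, let $H_t=\{e:w_e>t\}$, and let $\rho$ be the rank of $R_{H_t}$. The first stage selects $\rho$ edges of $H_t$, so the final output contains $\min\{|H_t|,\rho+\kappa-r\}$ of them. No feasible set $E$ contains more, since it needs at least $r-\rho$ edges outside $H_t$. Optimality follows from $f_0(E)=\int_0^\infty|E\cap H_t|\,dt$. □

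### 3.3 The Second Stage and the Log Pseudodeterminant

We now prove the main result.

**Theorem 3.** *Let $B$ be rigid. Then $f_2$ is monotone increasing and submodular on the supersets of $B$. Consequently, the second stage with metric $f_2$ satisfies (1) with $\gamma=1$.*

*Proof.* Let $E\supseteq B$ and $e\notin E$. Choose linear coordinates on $W$, the last of which is $\sigma_e$. Since $Q_E$ is positive definite, we can complete the square in each of the other coordinates in turn. This gives coordinates $z_1,\dots,z_{r-1},\sigma_e$ and a number $\tau>0$ with

$$\begin{aligned}Q_E&=z_1^2+\dots+z_{r-1}^2+\tau\,\sigma_e^2,\\ Q_{E+e}&=z_1^2+\dots+z_{r-1}^2+(\tau+1)\,\sigma_e^2 .\end{aligned}\tag{2}$$

In these coordinates the two forms have determinants $\tau$ and $\tau+1$. A change of coordinates multiplies both by the same factor, so

$$\Delta_ef_2(E)=\log(1+1/\tau)>0 .$$

The first line of (2) also shows that

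$$\tau=\min\{Q_E(v):v\in W,\ \sigma_e(v)=1\}.\tag{3}$$

Enlarging $E$ adds squares to $Q_E$. It therefore cannot decrease $\tau$, and so cannot increase the gain. □

In mechanical terms, $\tau$ is the stiffness with which the existing network resists straining $e$, and a new bar helps less when that stiffness is greater. The proof uses neither genericity nor the dimension of the plane. It applies to any family of non-zero linear forms on a space where $Q_B$ is positive definite.

### 3.4 The Second Stage and the Trace of the Pseudoinverse

The identity (2) also gives the gains of $f_1$. Let $u\in W$ be the unique minimizer in (3), namely the point with $z_1=\dots=z_{r-1}=0$ and $\sigma_e=1$.

**Theorem 4.** *Let $B$ be rigid. For $E\supseteq B$ and $e\notin E$,*

$$\Delta_ef_1(E)=\frac{\|u\|^2}{\tau(\tau+1)} .\tag{4}$$

*On the supersets of $B$, the function $f_1$ is monotone increasing and $\gamma$-submodular with $\gamma=\lambda_-/\lambda_+$, where $\lambda_-=\lambda_{\min}(Y_B)$ and $\lambda_+=\lambda_{\max}(Y_{E_c})$. Consequently, the second stage with metric $f_1$ satisfies (1) with this $\gamma$.*

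*Proof.* Let $h_1,\dots,h_{r-1},u$ be the basis of $W$ dual to the coordinates in (2). Let $M$ have these vectors as columns, written in the orthonormal basis of $W$. Then $M^\top Y_EM=D=\operatorname{diag}(1,\dots,1,\tau)$. Hence $Y_E^{-1}=MD^{-1}M^\top$ and

$$\operatorname{trace}Y_E^{-1}=\sum_i\|h_i\|^2+\frac{\|u\|^2}{\tau} .$$

The same formula holds for $E+e$ with $\tau+1$ in place of $\tau$. Subtracting gives (4), and with it monotonicity.

Since $\tau=Q_E(u)$ lies between $\lambda_-\|u\|^2$ and $\lambda_+\|u\|^2$,

$$\frac1{\lambda_+(\tau+1)}\le\Delta_ef_1(E)\le\frac1{\lambda_-(\tau+1)} .$$

For $E\subseteq F$ and $e\notin F$, apply the lower bound to $E$ and the upper bound to $F$. By (3), the value of $\tau$ for $F$ is at least that for $E$, so $\Delta_ef_1(E)\ge\gamma\,\Delta_ef_1(F)$. □

Formula (4) explains why the two metrics behave differently. The gain of $f_2$ depends only on the minimum value $\tau$. The gain of $f_1$ also depends on the length of the minimizer, which can grow when edges are added.

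## 4 Optimal Anchor Selection

Fix an edge set $E$. For a set $A$ of anchor nodes, the reduced rigidity matrix $R(A)$ is obtained from $R_E$ by deleting the columns of the anchors and the rows of edges joining two anchors. The following is [1, Theorem 6].

**Theorem 5.** *The function $A\mapsto\operatorname{trace}R(A)^\top R(A)$ is modular. Greedy selection maximizes it among anchor sets of any prescribed size.*

*Proof.* The deleted rows are zero once the anchor columns are removed. Summing squared entries by columns, the trace equals $\sum_{i\notin A}d_i$, where $d_i=\sum_{j:\{i,j\}\in E}\|p_i-p_j\|^2$. This is modular. It is maximized by taking as anchors the nodes with smallest $d_i$, which is the greedy choice. □

## 5 A Five-Node Example

That $f_1$ is not submodular is known from [2], and an unbounded violation for graph Laplacians with a growing number of nodes is given in [14]. The following example keeps our account self-contained.

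**Proposition 1.** *For every $\gamma\in(0,1]$ there are five nodes in generic position and a minimally rigid set $B$ such that $f_1$ is not $\gamma$-submodular on the supersets of $B$.*

*Proof.* For $0<\varepsilon\le1$, take

$$p_0=(0,0),\quad p_1=(-1,0),\quad p_2=(1,0),\quad p_3=(0,-1),\quad p_4=(0,\varepsilon),$$

and let $B=\{01,02,03,04,13,23,14\}$, $a=24$ and $b=12$. With $v_i=(x_i,y_i)$, the strains are

$$\begin{aligned}
\sigma_{01}&=x_0-x_1,&\sigma_{13}&=x_3-x_1+y_1-y_3,\\
\sigma_{02}&=x_2-x_0,&\sigma_{23}&=x_2-x_3+y_2-y_3,\\
\sigma_{03}&=y_0-y_3,&\sigma_{14}&=x_4-x_1+\varepsilon(y_4-y_1),\\
\sigma_{04}&=\varepsilon(y_4-y_0),&\sigma_{24}&=x_2-x_4+\varepsilon(y_4-y_2),
\end{aligned}$$

and $\sigma_b=2(\sigma_{01}+\sigma_{02})$.

Subtracting a trivial motion, we can arrange $x_0=y_0=x_3=0$. The seven strains of $B$ then determine $x_1,x_2,y_3,y_4,y_1,y_2,x_4$ in turn. So $B$ is minimally rigid, and its strains are coordinates on $W$. The eight strains of $B+a$ are therefore subject to exactly one linear relation, which substitution shows to be

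$$\sigma_{14}+\sigma_{24}+\varepsilon\sigma_{13}+\varepsilon\sigma_{23}-2\sigma_{04}-2\varepsilon\sigma_{03}=(1+\varepsilon)(\sigma_{01}+\sigma_{02}).\tag{5}$$

We evaluate (4) for the edge $b$ twice. In both cases the constraint in (3) is $\sigma_{01}+\sigma_{02}=1/2$.

*Adding $b$ to $B$.* The minimizer has $\sigma_{01}=\sigma_{02}=1/4$ and the other five strains zero, so $\tau=1/8$. It is the orthogonal projection onto $W$ of the motion

$$v_0=v_3=0,\quad v_1=\bigl(-\tfrac14,-\tfrac14\bigr),\quad v_2=\bigl(\tfrac14,-\tfrac14\bigr),\quad v_4=\bigl(-\tfrac{1+\varepsilon}4,0\bigr).$$

Hence $\|u\|^2\le1/2$, and $\Delta_bf_1(B)\le32/9$.

*Adding $b$ to $B+a$.* The right side of (5) is fixed at $(1+\varepsilon)/2$, so the minimization splits into two parts. Again $\sigma_{01}=\sigma_{02}=1/4$. The other six strains form the shortest solution of (5), which is

$$(\sigma_{14},\sigma_{24},\sigma_{13},\sigma_{23},\sigma_{04},\sigma_{03})=\frac{1+\varepsilon}{12(1+\varepsilon^2)}\,(1,1,\varepsilon,\varepsilon,-2,-2\varepsilon).$$

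Thus

$$\tau=\frac18+\frac{(1+\varepsilon)^2}{24(1+\varepsilon^2)}\le\frac5{24},\qquad|\sigma_{04}(u)|\ge\frac16 .$$

The second bound says that $u$ has $|y_4-y_0|\ge1/(6\varepsilon)$. Hence $\|u\|^2\ge(y_4-y_0)^2/2\ge1/(72\varepsilon^2)$, and $\Delta_bf_1(B+a)\ge8/(145\varepsilon^2)$.

Combining the two bounds gives

$$\frac{\Delta_bf_1(B+a)}{\Delta_bf_1(B)}>\frac1{65\,\varepsilon^2}.$$

This exceeds $1$ at $\varepsilon=1/10$, and exceeds $1/\gamma$ for small $\varepsilon$. Finally, rigidity of $B$ is an open condition on the positions, and $\operatorname{trace}X_E^\dagger$ is continuous where the rank is constant. The strict inequality therefore persists at nearby generic positions. □

Five nodes are the fewest possible. A violation needs two edges outside a minimally rigid set, and with four or fewer nodes there is at most one.

## 6 Conclusion

On the supersets of a rigid edge set, one completion of the square proves that $f_2$ is monotone and submodular, and also that $f_1$ is monotone. These are all the monotonicity and submodularity assertions of [1, Theorem 5] except submodularity of $f_1$, which is false.

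The greedy guarantee, measured from the starting network, follows with factor $1-\exp(-1)$ for $f_2$ and with factor $1-\exp(-\lambda_-/\lambda_+)$ for $f_1$. Proposition 1 rules out obtaining a universal factor for $f_1$ from Theorem 1. We have not determined whether the greedy algorithm attains such a factor for some other reason.
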